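# On efficient estimation in the supremum norm of densities for sums of squared observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For observations whose density has bounded variation, a local U-statistic is known to be pointwise efficient for the density of the sum of two squares. We ask whether it is also efficient for the maximal error over a compact interval in $(0,\infty)$. It is not. Suppose that the supremum $\sigma^2$ of the pointwise asymptotic variances over the interval is positive, and that the density of the squared observation has no jump at the left endpoint. Then the maximal error is asymptotically $\sqrt2\,\sigma\log n/\sqrt n$, while the local minimax bound over neighborhoods in variation norm is $\frac14(\sqrt2+\sqrt3)\,\sigma\log n/\sqrt n$. We construct an estimator that attains this bound and, at almost every point, equals the local U-statistic with probability tending to one. We also find and attain the bound when the derivative of order $s-1$ has bounded variation, for a known integer $s$. Its form changes between $s=3$ and $s=4$.

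*Key words:* Local asymptotic minimax bound, exact constant, bounded variation, logarithmically correlated process

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with density $f$, and put $Y_j=X_j^2$. Write $h$ for the density of $|X_1|$. Then $Y_1$ has density $g(y)=h(\sqrt y)/(2\sqrt y)$, $y>0$, and $Y_1+Y_2$ has density $p=g*g$. The estimator of Frees (1994) for $p$ is the local U-statistic

$$\hat p_b(z)=\frac{2}{n(n-1)}\sum_{i<j}k_b(z-Y_i-Y_j),\qquad k_b(x)=k(x/b)/b .$$

For many other transformations, such estimators obey functional central limit theorems; see Schick and Wefelmeyer (2004) and Giné and Mason (2007). Here the pole of $g$ at zero rules this out. The following pointwise result is due to Schick and Wefelmeyer (2009, 2012).

**Theorem 1.** *Let $f$ have bounded variation, let $z>0$, and let $h(0+)$ and $g(z-)$ be positive. Take a continuously differentiable kernel with support $[-1,1]$ and $b\sim\sqrt{\log n}/n$. Then $\sqrt{n/\log n}\,(\hat p_b(z)-p(z))$ is asymptotically normal with mean zero and variance $h^2(0+)g(z-)$, and $\hat p_b(z)$ is regular and efficient.*

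When a functional central limit theorem holds, pointwise efficiency carries over to the supremum norm. We ask whether it also does here. Fix an interval $I=[\underline z,\overline z]$ with $0<\underline z<\overline z$, write $\|\cdot\|$ for the supremum norm on $I$, and set

$$\rho_n=\frac{\log n}{\sqrt n},\qquad \sigma^2=h^2(0+)\sup_{z\in I}g(z-).$$

Assume that $\sigma>0$ and that $g$ has no jump at $\underline z$. We show that the estimator of Theorem 1, with a kernel of mean zero, has maximal error $(\sqrt2+o_P(1))\sigma\rho_n$. The rate is optimal, but the constant is too large by the factor $4\sqrt6-8\approx1.8$.

More generally, let $f$ and its first $s-1$ derivatives have bounded variation. We show that the local asymptotic minimax error, over neighborhoods in the corresponding norm, is $c_s\sigma\rho_n$ with

$$c_s=\begin{cases}\dfrac{\sqrt2+\sqrt{2s+1}}{4(2s-1)},& s=1,2,3,\\[2ex] \dfrac{\sqrt2}{2s+1},& s\ge4.\end{cases}\tag{1.1}$$

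Theorem 2 gives an estimator attaining this bound, and Theorem 4 shows that no estimator does better. For $s=1$ the estimator retains the efficiency of Theorem 1 at almost every point to which that theorem applies (Theorem 3). For a local U-statistic with a kernel having $s$ vanishing moments and nonrandom bandwidths tending to zero, the best constant is $\sqrt2/(2s-1)$, which always exceeds $c_s$ (Theorem 5).

Exact constants in the supremum norm were obtained for Hölder classes by Korostelev (1993), Donoho (1994) and, for densities, Korostelev and Nussbaum (1999). There a single scale matters, and a kernel estimator is efficient. In our problem every dyadic scale above the bandwidth contributes equally to the variance. The same happens in Wicksell's problem; see Groeneboom and Jongbloed (1995).

The constant $c_1$ can be understood as follows, in units of $\sigma\rho_n$. At bandwidth $n^{-a}$ the stochastic error reaches $\sqrt2\,a$ somewhere on $I$. Bounded variation allows a noticeable bias on only about $n^{(1-a)/2}$ of the $n^a$ cells of length $n^{-a}$. On so few cells the stochastic error is at most $\sqrt{a(1-a)}$. A large positive error in an unbiased cell cannot be told from a large negative error in a biased one. This forces an error of $\frac12(\sqrt2\,a+\sqrt{a(1-a)})$, and the worst $a$ gives $c_1$.

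Sums of two thresholds of this kind are familiar from exact variable selection; see Butucea et al. (2018). Our estimator borrows the pointwise comparison of bandwidths from Lepski, Mammen and Spokoiny (1997) and Goldenshluger and Nemirovski (1997). The lower bounds use the multiscale second moment method of Kistler (2015).

## 2. Setting and auxiliary bounds

Fix an integer $s\ge1$. Let $\|v\|_{(s)}$ be the sum of the total variations of $v,v',\dots,v^{(s-1)}$, where all but the last of these functions are required to be absolutely continuous. We fix a density $f_0$, with associated $h_0,g_0,p_0$, and put $H=h_0(0+)$. The following conditions hold throughout.

**(F)** $\|f_0\|_{(s)}$ is finite, $g_0(\underline z-)=g_0(\underline z+)$, and $\sigma^2=H^2\sup_{z\in I}g_0(z-)$ is positive.

**(K)** The kernel $k$ is continuously differentiable, vanishes outside $[-1,1]$, integrates to one, and satisfies $\int t^jk(t)\,dt=0$ for $j=1,\dots,s$.

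Let $\mathscr F_\delta$ be the set of densities $f$ with $\|f-f_0\|_{(s)}\le\delta$. We say that an estimator $\hat p$ *attains* the constant $c$ at $f_0$ if for each $c'>c$ there is a $\delta>0$ with

$$\sup_{f\in\mathscr F_\delta}P_f\big(\|\hat p-p\|>c'\sigma\rho_n\big)\to0 .$$

We call $\hat p$ *efficient in the supremum norm* if it attains the smallest attainable constant.

Put $\underline a=1/(2s+1)$, $\overline a=1/(2s-1)$ and

$$u(a)=\sqrt2\,a,\qquad w(a)=\sqrt{a(1-(2s-1)a)},\qquad b_0=(\sqrt{\log n}/n)^{\overline a}.$$

We have $w\le u$ on $[\underline a,\overline a]$, with equality only at $\underline a$. The concave function $u+w$ on $[0,\overline a]$ is maximal at $(1+\sqrt{2/(2s+1)})/(4s-2)$. This point is at least $\underline a$ if and only if $s\le7/2$. Hence (1.1) can be written as

$$c_s=\frac12\max_{\underline a\le a\le\overline a}\big(u(a)+w(a)\big).\tag{2.1}$$

Below, $C$ denotes constants that can be chosen uniformly in $f\in\mathscr F_1$ and $z\in I$. We say that a function $K$ has *width* $b$ if it vanishes outside $[-2b,2b]$ and $|K|\le C/b$. Since $g(y)\le Cy^{-1/2}$, we then have

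$$p\le C,\qquad g*|K|(y)\le C(|y|+b)^{-1/2}\,\mathbf 1[y\ge-2b].\tag{2.2}$$

If also $\int K=1$ and $f\in\mathscr F_\delta$ with $0\le\delta\le1$, then

$$\big|2\sqrt y\;g*K(y)-H\big|\le C\Big(\sup_{0<x\le2\lambda}|h_0(\sqrt x)-H|+\delta+\frac by\Big),\qquad 4b\le y\le\lambda.\tag{2.3}$$

Let $W_K$ be the local U-statistic with $K$ in place of $k_b$, minus its mean $p*K$. Its Hoeffding decomposition is

$$W_K(z)=\frac2n\sum_{j=1}^n\big(g*K(z-Y_j)-p*K(z)\big)+D_K(z),\tag{2.4}$$

where $D_K(z)$ is a degenerate U-statistic, with kernel $\Psi$, say.

We use an inequality of Giné, Latała and Zinn (2000) in the form given by Houdré and Reynaud-Bouret (2003, Theorem 3.4). For a bounded, symmetric and degenerate $\Psi$, all $x>0$ and a universal $C$,

$$P\Big(\Big|\sum_{i<j}\Psi(Y_i,Y_j)\Big|>C\big(\Lambda_1x^{1/2}+\Lambda_2x+\Lambda_3x^{3/2}+\Lambda_4x^2\big)\Big)\le6e^{-x}.$$

Here $\Lambda_1^2=n^2E\Psi^2(Y_1,Y_2)$, $\Lambda_3^2=n\sup_yE\Psi^2(y,Y_1)$ and $\Lambda_4=\sup|\Psi|$. The quantity $\Lambda_2/n$ is the norm of the integral operator with kernel $\Psi$ on $L_2(g)$, which is at most $\sup_yE|\Psi(y,Y_1)|$.

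In our case (2.2) gives $\Lambda_1+\Lambda_2\le Cnb^{-1/2}$, $\Lambda_3\le Cn^{1/2}b^{-3/4}$ and $\Lambda_4\le C/b$. Thus for each $r>0$ there is a constant $C_r$ with

$$P_f\big(|D_K(z)|>C_r\rho_n(\log n)^{-1/4}\big)\le6n^{-r},\qquad \sqrt{\log n}/n\le b\le1.\tag{2.5}$$

**Lemma 1.** *For each $\varepsilon>0$ there is a $\delta>0$ such that*

$$P_f\Big(\sup_{z\in G}|W_{k_b}(z)|>(\sigma\sqrt{2ae}+\varepsilon)\rho_n\Big)=O(n^{-\delta}).$$

*This holds uniformly in $f\in\mathscr F_\delta$, in $b=n^{-a}\in[b_0,n^{-\underline a}]$, in $e\in[0,1]$, and in sets $G\subset I$ that are unions of at most $Cn^e$ intervals of length at most $b$.*

*Proof.* Let $\bar\sigma=\sigma+\varepsilon/4$. Split the integral $\int(2g*k_b(y))^2g(z-y)\,dy$ at $4b$ and at a small fixed $\lambda$. The outer parts are bounded by (2.2), and (2.3) applies to the middle part. If $\lambda$ and $\delta$ are small, the integral is therefore eventually at most $\bar\sigma^2a\log n$.

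The summands in (2.4) are bounded by $Cb^{-1/2}=o(\sqrt n)$. By Bernstein's inequality, the linear term exceeds $x\rho_n$ in absolute value with probability at most $n^{-x^2/(2a\bar\sigma^2)+o(1)}$, uniformly for bounded $x$. Take $x=\bar\sigma\sqrt{2ae}+\varepsilon/4$ and sum over a grid in $G$ with mesh $b/\log n$ and $O(n^e\log n)$ points. Together with (2.5), and after decreasing $\delta$, this proves the assertion on the grid with $3\varepsilon/4$ in place of $\varepsilon$.

To pass from the grid to $G$, write $W=W_{k_b}$ and note that $bW'=W_K$ with $K=(k')_b$. By (2.2), (2.5) and Bernstein's inequality, there is a $C'$ such that eventually $P_f(|bW'(z)|>C'\rho_n)\le n^{-4}$. Since $|W'|\le Cn^2$, the variable

$$Z=\int_I|W'(z)|\,\mathbf 1[|bW'(z)|>C'\rho_n]\,dz$$

satisfies $P_f(Z>1/n)\le C/n$. The oscillation of $W$ over any subinterval of $I$ of length $b/\log n$ is at most $C'\rho_n/\log n+Z$. ∎

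The next lemma shows that the bias $\beta_b=p*k_b-p$ can be large on few cells only.

**Lemma 2.** *Let $b$ be small, and partition $I$ into intervals $Q$ with lengths in $[b/2,b]$. Then*

$$\sum_Q\sup_Q|\beta_b|\le Cb^{s-1/2},\qquad f\in\mathscr F_1 .$$

*Proof.* Take a smooth $\chi$ with compact support in $(0,\infty)$ that equals one on $[\underline z/4,\overline z+1]$. Put $g_1=\chi g$, $g_2=(2-\chi)g$ and $q=g_1*g_2$. Then $p-q=(g-g_1)*(g-g_1)$ vanishes on $(\underline z/2,\overline z+1)$, and $\|g_1\|_{(s)}\le C$.

For $0<t\le1$, the function $g_2\mathbf 1_{(0,t]}$ has $L_1$-norm at most $C\sqrt t$, and $g_2\mathbf 1_{(t,\infty)}$ has variation at most $C/\sqrt t$. Hence $\|g_2(\cdot+t)-g_2\|_1\le C\sqrt t$. Since $q^{(s)}$ is the convolution of $g_2$ with the finite measure $dg_1^{(s-1)}$, we get

$$\|q^{(s)}(\cdot+t)-q^{(s)}\|_1\le C\sqrt t .$$

For $\beta=q*k_b-q$, Taylor's formula and (K) now give $\|\beta\|_1\le Cb^{s+1/2}$ and $\|\beta'\|_1\le Cb^{s-1/2}$. Finally, $\beta=\beta_b$ on $I$, and $\sup_Q|\beta|\le(2/b)\int_Q|\beta|+\int_Q|\beta'|$. ∎

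## 3. An efficient estimator

In this section we construct an estimator that attains $c_s$. It depends on $s$, but not on $f_0$ or $\delta$.

Let $\hat G$ be the empirical distribution function of $Y_1,\dots,Y_n$, and set

$$\hat\sigma^2=n^{3/4}\,\hat G^2(n^{-1/2})\,\sup_{z\in I}\big(\hat G(z)-\hat G(z-n^{-1/4})\big).$$

The maximal error of $\hat G$ is $O_P(n^{-1/2})$, uniformly in $f$. Also, $|h-h_0|\le\delta$ on $\mathscr F_\delta$. Hence for each $\varepsilon>0$ there is a $\delta>0$ with

$$\sup_{f\in\mathscr F_\delta}P_f(|\hat\sigma-\sigma|>\varepsilon)\to0.\tag{3.1}$$

Consider the bandwidths $b_j=2^jb_0=n^{-a_j}$, $j=0,\dots,J$, where $J$ is the largest index with $b_J\le n^{-\underline a}$. Define thresholds

$$r_{ij}=\hat\sigma\rho_n\,u(a_i)\quad\text{for } i<j,\qquad r_{jj}=\hat\sigma\rho_n\,w(a_j),$$

and envelopes

$$U(z)=\max_{j\le J}\min_{i\le j}\big(\hat p_{b_i}(z)+r_{ij}\big),\qquad L(z)=\min_{j\le J}\max_{i\le j}\big(\hat p_{b_i}(z)-r_{ij}\big).$$

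Let the outer extrema be attained at $j$ and $j'$, and take $i=\min(j,j')$ in both inner extrema. Then (2.1) and $w\le u$ give

$$U(z)-L(z)\le r_{ij}+r_{ij'}\le\hat\sigma\rho_n\big(u(a_i)+w(a_i)\big)\le2c_s\hat\sigma\rho_n .$$

The interval

$$\big[\,U(z)-c_s\hat\sigma\rho_n,\;L(z)+c_s\hat\sigma\rho_n\,\big]\tag{3.2}$$

is therefore never empty. Our estimator $\tilde p(z)$ is the point of (3.2) closest to $\hat p_{b_0}(z)$.

We now show that $p$ lies essentially between $L$ and $U$. By Lemma 2, $\|\beta_{b_0}\|\le C(\log n)^{1/4}/\sqrt n$. For large $n$ we can thus define $j(z)$ as the largest $j\le J$ such that

$$|\beta_{b_i}(z)|\le\sqrt{\log n/n}\qquad\text{for all } i\le j.$$

This index depends on $f$ but not on the data.

If $j(z)=j<J$, then $|\beta_{b_{j+1}}(z)|>n^{-1/2}$. By Lemma 2, the set $\{z:j(z)=j\}$ is covered by at most

$$C\sqrt n\,b_j^{s-1/2}=Cn^{e_j},\qquad e_j=\tfrac12\big(1-(2s-1)a_j\big),$$

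intervals of length at most $b_j$. This remains true for $j=J$, because $n^{e_J}$ is of order $1/b_J$. Note that $\sqrt{2a_je_j}=w(a_j)$.

Fix $\varepsilon>0$. For each of the $O(\log n)$ bandwidths, apply Lemma 1 twice: to this covering with $e=e_j$, and to $I$ with $e=a_j$. Combine the results with (3.1). For small $\delta$, with probability tending to one uniformly on $\mathscr F_\delta$, we have $|\hat\sigma-\sigma|\le\varepsilon$ and

$$|\hat p_{b_i}(z)-p(z)|\le r_{i,j(z)}+3\varepsilon\rho_n,\qquad z\in I,\ i\le j(z).$$

Choosing $j=j(z)$ in the definitions of $U$ and $L$ gives $L-3\varepsilon\rho_n\le p\le U+3\varepsilon\rho_n$. Every point of (3.2) is then within $(c_s\sigma+4\varepsilon)\rho_n$ of $p(z)$. We have proved the following result.

**Theorem 2.** *Under (F) and (K), the estimator $\tilde p$ attains the constant $c_s$ at $f_0$.*

Now let $s=1$, so that $b_0$ is the bandwidth of Theorem 1. The proof of Lemma 2 shows that $p_0$ is absolutely continuous on a neighborhood of $I$. Let $z\in I$ be a point where $p_0$ is differentiable. Under $f_0$ we then have $\beta_b(z)=O(b)$.

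Let $j_1$ be the largest index with $b_{j_1}\le n^{-1/2}$. Lemma 1 with $G=\{z\}$ and $e=0$ gives

$$\max_{i\le j_1}|\hat p_{b_i}(z)-p_0(z)|=o_P(\rho_n).$$

Take $i=\min(j,j_1)$ in the inner extrema defining $U$ and $L$. Since $w\le1/2$ and $u(a_{j_1})\to1/\sqrt2$, both $U(z)-\hat p_{b_0}(z)$ and $\hat p_{b_0}(z)-L(z)$ are at most $(\sigma/\sqrt2+o_P(1))\rho_n$. But $1/\sqrt2<c_1$, so $\hat p_{b_0}(z)$ lies in (3.2) with probability tending to one. The same then holds under contiguous alternatives. This gives the next theorem.

**Theorem 3.** *Let (F) and (K) hold with $s=1$. At every $z\in I$ where $p_0$ is differentiable, and hence at almost every $z\in I$,*

$$P_{f_0}\big(\tilde p(z)=\hat p_{b_0}(z)\big)\to1 .$$

*If also $g_0(z-)>0$, then $\tilde p(z)$ is regular and efficient in the sense of Theorem 1.*

## 4. Large values of logarithmically correlated sums

The lower bounds need large values of sums on a prescribed set of indices, possibly after random thinning. Let $N\to\infty$, and let $A$ be a set of at least $N/20$ integers in $[N/2,N)$. For $i\in A$ and $0\le r<r'\le1$ put

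$$B_i(r,r')=\{l\ge1:\ N^r\le i-l+1<N^{r'}\}.$$

In particular, $B_i(0,1)=\{1,\dots,i\}$. All objects in the next two lemmas may depend on $N$.

**Lemma 3.** *Let the random vectors $(\xi_{il})_{i\in A}$, $l=1,\dots,N$, be independent. Suppose that for all fixed $t\in\mathbb R$ and $r<r'$, uniformly in $i\in A$,*

$$\log E\exp\Big(t\sum_{l\in B_i(r,r')}\xi_{il}\Big)=\Big(\frac{t^2}2(r'-r)+o(1)\Big)\log N.\tag{4.1}$$

*Let $F_i$, $i\in A$, be events that are independent of each other and of these vectors, with $P(F_i)\ge N^{-e}$ for a fixed $e\ge0$. Let $x>0$ satisfy $x^2/2+e<1$. Then, with probability tending to one, there is an $i\in A$ for which $F_i$ occurs and $\sum_{l\le i}\xi_{il}\ge x\log N$.*

*Proof.* Choose $y>x$ with $y^2/2+e<1$, and an integer $R$ with $y(R-1)/R-2/\sqrt R>x$. For $r=1,\dots,R$, let $S_{ir}$ be the sum of $\xi_{il}$ over $B_i((r-1)/R,r/R)$.

By (4.1) and the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $S_{ir}/\log N$ satisfies a large deviation principle with speed $\log N$ and rate function $v\mapsto Rv^2/2$, along every sequence of indices $i$. Hence, uniformly in $i$,

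$$P\Big(S_{ir}>\frac yR\log N\Big)=N^{-y^2/(2R)+o(1)},\qquad P\Big(S_{iR}<-\frac2{\sqrt R}\log N\Big)=N^{-2+o(1)}.$$

Let $E_i$ be the event that $F_i$ occurs and $S_{ir}>(y/R)\log N$ for all $r<R$. By the second relation and the choice of $R$, it suffices to show that some $E_i$ occurs with probability tending to one.

Put $Z=\sum_{i\in A}\mathbf 1_{E_i}/P(E_i)$, so that $EZ=|A|$. Suppose $N^{r/R}\le i'-i<N^{(r+1)/R}$ with $0\le r\le R-1$. Then $S_{i'1},\dots,S_{i'r}$ involve only indices $l>i$. Thus $E_i$ and $E_{i'}$ are independent if $r=R-1$. For smaller $r$, dropping the remaining conditions in $E_{i'}$ gives

$$P(E_i\cap E_{i'})\le P(E_i)P(E_{i'})\,N^{(R-1-r)y^2/(2R)+o(1)} .$$

There are at most $N^{1+(r+1)/R}$ such pairs. Therefore

$$\operatorname{Var}Z\le N^{1+e+y^2/2+o(1)}+\sum_{r=0}^{R-2}N^{2-(1-y^2/2)(R-1-r)/R+o(1)}=o(N^2),$$

and $P(Z=0)\to0$. ∎

**Lemma 4.** *Let $Z_1,\dots,Z_m$ be independent copies of a variable $Z$, with $m\to\infty$, and let $Q_1,\dots,Q_N$ be disjoint sets. Let $\phi_i$ be functions that satisfy, uniformly in $i\in A$ and for all fixed $r<r'$,*

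$$\sup|\phi_i|=o(\sqrt m),\qquad E|\phi_i(Z)|=O(1),\qquad E\phi_i^2(Z)\sim\log N,$$

$$\sum_{l\in B_i(r,r')}E\big[\phi_i^2(Z)\mathbf 1[Z\in Q_l]\big]\sim(r'-r)\log N .$$

*Then*

$$\max_{i\in A}\frac1{\sqrt m}\sum_{j=1}^m\big(\phi_i(Z_j)-E\phi_i(Z)\big)\ge(\sqrt2-o_P(1))\log N .$$

*Proof.* Extend the sample to an infinite sequence, and let $\Pi$ be an independent Poisson variable with mean $m$. For a set $Q$ put

$$\xi_i(Q)=m^{-1/2}\Big(\sum_{j\le\Pi}(\phi_i\mathbf 1_Q)(Z_j)-mE(\phi_i\mathbf 1_Q)(Z)\Big).$$

Disjoint sets give independent vectors, and

$$\log Ee^{t\xi_i(Q)}=mE\big[(e^{t\phi_i/\sqrt m}-1-t\phi_i/\sqrt m)\mathbf 1_Q\big]=(1+o(1))\frac{t^2}2E[\phi_i^2\mathbf 1_Q].$$

So Lemma 3 applies to $\xi_{il}=\xi_i(Q_l)$, with $e=0$ and any $x<\sqrt2$.

If $Q$ is the complement of $Q_1\cup\dots\cup Q_i$, the last display is $o(\log N)$ for every $t$. By Chernoff's bound these remainders are $o_P(\log N)$, uniformly in $i$.

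Replacing $\Pi$ by $m$ changes the full sum by $m^{-1/2}(\Pi-m)E\phi_i(Z)=O_P(1)$ and by $m^{-1/2}$ times a sum of $|\Pi-m|$ centered terms. Given $\Pi$ with $|\Pi-m|\le m^{2/3}$, the latter has logarithmic moment generating function $O(m^{-1/3}\log N)$ at each $t$. Hence it is also uniformly $o_P(\log N)$. ∎

## 5. A least favorable prior

We now show that no constant below $c_s$ can be attained. The prior has two parts. On a coarse scale it randomizes the masses of many small cells. In a few of these cells it also places a spike, shaped like the least favorable direction of Schick and Wefelmeyer (2012).

**Construction.** Fix $a\in(\underline a,\overline a)$ and put

$$\kappa=\frac{w^2(a)}{2a^2}\in(0,1),\qquad\theta=\sqrt2+\sqrt{2\kappa}.$$

Then $\theta a=u(a)+w(a)$ and $\kappa a=\frac12(1-(2s-1)a)<\underline a$. Fix $\alpha\in(\kappa a,\underline a)$ and $\varepsilon\in(0,\kappa/4)$. Fix also an interior point $z_*$ of $I$ and a number $\gamma$ with $0<\gamma<g_0(z_*+)$. By (F), we can make $H\sqrt\gamma$ as close to $\sigma$ as we like. Set

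$$N=\lfloor n^\alpha\rfloor,\qquad M=\lfloor n^{a-\alpha}\rfloor,\qquad d=\frac1{N\log n},\qquad m=\gamma nd,$$

$$\tau=\frac\theta{\sqrt m},\qquad\nu=\frac m{\log n},\qquad\pi=N^{\kappa-1-\varepsilon}M^\kappa .$$

Then $\pi$, $M/m$ and $N/\nu$ tend to zero.

Let $\varphi$ be a smooth density with support in $[0,1]$ that equals one on $[1/4,3/4]$ and satisfies $\gamma\sup\varphi<g_0(z_*+)$. Let $\chi$ be smooth and nondecreasing, zero on $(-\infty,1]$ and one on $[2,\infty)$. Define

$$\zeta(v)=v^{-1/2}\chi(Mv)(1-\chi(8v))\mathbf 1[v>0],\qquad\mu=\int\zeta\le1 .$$

The function $\zeta$ vanishes outside $[1/M,1/4]$, equals $v^{-1/2}$ on $[2/M,1/8]$, and satisfies $\|\zeta\|_{(s)}\le CM^{s-1/2}$.

Let $\mathscr T$ be the set of multiples of $1/M$ in $[1/2,3/4]$. For $t\in\mathscr T$ put

$$\psi_t(x)=\varphi(x)\big(\zeta(t-x)-\mu\big)=\zeta(t-x)-\mu\varphi(x),\qquad\varphi_t=\varphi+\tau\psi_t .$$

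Put also $\psi_0=0$ and $\varphi_0=\varphi$. We have $\int\psi_t=0$ and $\int|\psi_t|\le2$, and $\varphi_t$ is a density for large $n$.

Let $(V_1,\dots,V_N)/N$ have the Dirichlet distribution with all parameters equal to $\nu$. Independently of this vector, let $\omega_1,\dots,\omega_N$ be independent, each equal to $0$ with probability $1-\pi$ and otherwise uniform on $\mathscr T$. Define

$$g(y)=g_0(y)+\gamma\sum_{l=1}^N(V_l\varphi_{\omega_l}-\varphi)\Big(\frac{y-z_*}d-l\Big),\qquad f(x)=f_0(x)\frac{g(x^2)}{g_0(x^2)}.$$

The ratio is read as one off the support of $g-g_0$, which lies in $(z_*,z_*+2/\log n]$. For large $n$, $f$ is a density under which $Y_1$ has density $g$. The conditional law of $X_1$ given $Y_1$ does not depend on the parameters.

**The prior concentrates on $\mathscr F_\delta$.** Since $g_0\ge\gamma$ on a right neighborhood of $z_*$, the product and chain rules give $\|f-f_0\|_{(s)}\le C\|g-g_0\|_{(s)}$. Using $EV_l=1$ and $\operatorname{Var}V_l\le1/\nu$, we obtain

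$$E\|f-f_0\|_{(s)}\le Cd^{1-s}N\big(\nu^{-1/2}+\pi\tau M^{s-1/2}\big)=n^{\alpha(s+1/2)-1/2+o(1)}+n^{-\varepsilon\alpha+o(1)}\to0.\tag{5.1}$$

**The posterior.** The density $g$ is a mixture of a fixed density, with weight $1-\gamma Nd$, and of $N$ further components. Component $l$ has weight $\gamma dV_l$ and is the law of $z_*+d(l+Z)$, where $Z$ has density $\varphi_{\omega_l}$. We reveal the component of each observation, which can only help the statistician.

Let $m_l$ be the number of observations from component $l$, and let $Z_{lj}$ be their rescaled values. The likelihood is proportional to

$$\prod_lV_l^{m_l}\,\Lambda_l(\omega_l),\qquad\Lambda_l(t)=\prod_{j\le m_l}\frac{\varphi_t(Z_{lj})}{\varphi(Z_{lj})} .$$

Under the posterior, therefore, $V,\omega_1,\dots,\omega_N$ are still independent, and $V/N$ is Dirichlet with parameters $\nu_l=\nu+m_l$. Since $E\sum_l(m_l/m-1)^2\le N/m+N/\nu$, we also have

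$$\max_l|m_l/m-1|=o_P(1).\tag{5.2}$$

Call $l$ *ambiguous* if, for some $t_l\in\mathscr T$ depending on the data,

$$P(\omega_l=0\mid\text{data})\ge\tfrac12,\qquad P(\omega_l=t_l\mid\text{data})\ge N^{\kappa-1-2\varepsilon}.\tag{5.3}$$

We show that a given $l$ is ambiguous with probability tending to one. As $\pi\to0$, we may condition on $\omega_l=0$. By (5.2), we may also condition on a value $m_l\sim m$. The $Z_{lj}$ are then independent with density $\varphi$.

For $t=i/M\in\mathscr T$ put

$$\phi_i(x)=\tau^{-1}\log\big(1+\tau(\zeta(t-x)-\mu)\big)=(1+o(1))\big(\zeta(t-x)-\mu\big).$$

These functions satisfy the conditions of Lemma 4, with $M$ in place of $N$ and with the sets $((j-1)/M,j/M]$, $j=1,\dots,M$. Indeed, they are $O(\sqrt M)$, and the integral of $\zeta^2(t-x)$ over the sets with $j\in B_i(r,r')$ is $(r'-r)\log M+O(1)$. Moreover, $\int\phi_i\varphi\sim-\frac12\tau\log M$. Hence

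$$\max_{t\in\mathscr T}\log\Lambda_l(t)\ge\big(\sqrt2\,\theta-\tfrac12\theta^2-o_P(1)\big)\log M=(1-\kappa-o_P(1))\log M .$$

The average $\bar\Lambda_l$ of $\Lambda_l(t)$ over $\mathscr T$ has mean one. So the normalizing constant $1-\pi+\pi\bar\Lambda_l$ of the posterior of $\omega_l$ tends to one in probability. Thus the posterior probability of $0$ tends to one, and that of the best $t$ is at least $\pi M^{-\kappa-o_P(1)}=N^{\kappa-1-\varepsilon-o_P(1)}$. This gives (5.3).

By symmetry and Markov's inequality, the set $A$ of ambiguous indices in $[N/2,N)$ has at least $N/4$ elements with probability tending to one. From now on we fix an arbitrary sequence of data with $|A|\ge N/4$ and $\max_l|m_l/m-1|\to0$, and we argue under the posterior.

**The functional.** For $i\in A$ put $z_i=z_*+d(i+t_i)$ and

$$\Theta_i=\frac{\sqrt n}{H\sqrt\gamma}\big(p(z_i)-p_0(z_i)\big).$$

The convolution of $g-g_0$ with itself vanishes below $2z_*$. So $p-p_0=2g_0*(g-g_0)$ near $z_*$. With $T(v)=v^{-1/2}h_0(\sqrt{dv})/H$ for $v>0$ and $T(v)=0$ otherwise, a change of variables gives

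$$\Theta_i=\sqrt m\sum_{l\le i}q_{il}(V_l-1)+\theta\sum_{l\le i}V_l\;T*\psi_{\omega_l}(i-l+t_i),\tag{5.4}$$

where $q_{il}=T*\varphi(i-l+t_i)$. We have $T(v)\sim v^{-1/2}$ uniformly for $0<v\le N+1$. Therefore

$$0\le q_{il}\le C(i-l+1)^{-1/2},\qquad\sum_{l\in B_i(r,r')}q_{il}^2\sim(r'-r)\log N.\tag{5.5}$$

Write $V_l=\Gamma_l/\bar\Gamma$, where the $\Gamma_l$ are independent gamma variables with shapes $\nu_l$ and unit scale, independent of the $\omega_l$. A bar denotes the average over $l$. By Chebyshev's inequality,

$$\max_l|\Gamma_l/m-1|=o_P(1),\qquad\bar\nu/\bar\Gamma=1+O_P((Nm)^{-1/2}).$$

Since $\sum_lq_{il}\le C\sqrt N$, replacing $V_l$ by $\Gamma_l/\bar\nu$ changes the first term of (5.4) by $O_P(1)$, uniformly in $i$. That term thus equals $\Theta_i^0+\sum_{l\le i}\xi_{il}+O_P(1)$, where $\Theta_i^0$ depends on the data only and

$$\xi_{il}=q_{il}\sqrt m\,(\Gamma_l-\nu_l)/\bar\nu .$$

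From $\log Ee^{y(\Gamma_l-\nu_l)}=-\nu_l(y+\log(1-y))$ we get $\log Ee^{t\xi_{il}}=(1+o(1))t^2q_{il}^2/2$. By (5.5), both $\xi_{il}$ and $-\xi_{il}$ satisfy (4.1).

Consider the second term of (5.4). For $l<i$, the quantity $|T*\psi_{\omega_l}(i-l+t_i)|$ is at most twice the oscillation of $T$ on $[i-l+t_i-1,\,i-l+t_i]$, because $\psi_{\omega_l}$ integrates to zero. These intervals do not overlap, and they lie in $[1/2,\infty)$, where the variation of $T$ is bounded uniformly in $n$. So the indices $l<i$ contribute $O_P(1)$, uniformly in $i$. For $l=i$ we have $T*\psi_{t_i}(t_i)=\int T\zeta+O(1)\sim\log M$.

Consequently, uniformly over those $i\in A$ with $\omega_i\in\{0,t_i\}$,

$$\Theta_i=\Theta_i^0+\sum_{l\le i}\xi_{il}+\theta\,\mathbf 1[\omega_i=t_i]\log M+o_P(\log n).\tag{5.6}$$

**The error of an estimator.** Define two levels,

$$\Theta_i^+=\Theta_i^0+\theta\log M+\sqrt{2\kappa-6\varepsilon}\,\log N,\qquad\Theta_i^-=\Theta_i^0-\sqrt{2-6\varepsilon}\,\log N .$$

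Any estimator of $p$ yields estimates $\hat\Theta_i$ of $\Theta_i$, which are fixed given the data. At least one of the following two cases occurs.

In the first case, $\hat\Theta_i\le\frac12(\Theta_i^++\Theta_i^-)$ for at least half of the $i\in A$. Apply Lemma 3 to these indices, with $F_i=\{\omega_i=t_i\}$, $e=1-\kappa+2\varepsilon$ and $x=\sqrt{2\kappa-6\varepsilon}$. By (5.6), with probability tending to one, one of them has $\Theta_i\ge\Theta_i^+-o_P(\log n)$.

In the second case, the reverse inequality holds for at least half of the $i\in A$. Apply Lemma 3 to these indices and to $-\xi_{il}$, with $F_i=\{\omega_i=0\}$, $e=\varepsilon$ and $x=\sqrt{2-6\varepsilon}$. With probability tending to one, one of them has $\Theta_i\le\Theta_i^-+o_P(\log n)$.

In both cases, and uniformly over estimators,

$$\frac{\max_{i\in A}|\hat\Theta_i-\Theta_i|}{\log n}\ge\frac12\Big(\theta(a-\alpha)+\alpha\sqrt{2\kappa-6\varepsilon}+\alpha\sqrt{2-6\varepsilon}\Big)-o_P(1).$$

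The left-hand side is at most $\|\hat p-p\|/(H\sqrt\gamma\,\rho_n)$. As $\varepsilon\to0$, the constant on the right tends to $\theta a/2=(u(a)+w(a))/2$.

Given $c<c_s$, we can therefore use (2.1) to choose $a$, $\alpha$, $\varepsilon$, $z_*$ and $\gamma$ so that $\|\hat p-p\|>c\sigma\rho_n$ has posterior probability tending to one. Integrating over the data, and using (5.1) to restrict the prior to $\mathscr F_\delta$, we obtain the lower bound.

**Theorem 4.** *Under (F), for every $c<c_s$ and every $\delta>0$,*

$$\inf_{\hat p}\sup_{f\in\mathscr F_\delta}P_f\big(\|\hat p-p\|>c\,\sigma\rho_n\big)\to1,$$

*where the infimum extends over all estimators.*

## 6. The local U-statistic

It remains to find the constant of the local U-statistic. Lemma 1 with $G=I$ and $e=a$, together with Lemma 2, shows that $\hat p_{b_0}$ attains $u(\overline a)=\sqrt2/(2s-1)$.

For the converse, let $b\to0$ be any nonrandom sequence of bandwidths. Fix $a\in(\underline a,\overline a)$ and put $b'=n^{-a}$. By passing to subsequences we may treat the cases $b\le b'$ and $b>b'$ separately.

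**Small bandwidths.** Let $b\le b'$ and $f=f_0$. Let $K$ be the convolution of $k_b$ with the uniform density on $[-b',b']$. It has width $b'$ and integral one. Fix an interior point $z_*$ of $I$ with $\sigma_*^2=H^2g_0(z_*+)>0$, and put

$$N=\lfloor1/(b'\log n)\rfloor,\qquad z_i=z_*+ib',\qquad Q_l=(z_{l-1},z_l].$$

The average of $\hat p_b-p_0$ over $[z_i-b',z_i+b']$ equals $W_K(z_i)$ plus a nonrandom number. These numbers are all nonnegative, or all nonpositive, on a set $A$ containing at least half of the integers in $[N/2,N)$. With the corresponding sign, set

$$\phi_i(y)=\pm2g_0*K(z_i-y)/\sigma_* .$$

By (2.2), $\sup|\phi_i|=o(\sqrt n)$ and $E|\phi_i(Y_1)|=O(1)$, and the complement of $Q_1\cup\dots\cup Q_i$ contributes $O(\log\log n)$ to $E\phi_i^2(Y_1)$. By (2.2) and (2.3), with $\delta=0$ and $\lambda=1/\log n$, the sets $Q_l$ with $l\in B_i(r,r')$ contribute $(r'-r+o(1))\log N$. Now Lemma 4, (2.4) and (2.5) give

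$$\|\hat p_b-p_0\|\ge\big(\sqrt2\,a\,\sigma_*-o_P(1)\big)\rho_n.\tag{6.1}$$

**Large bandwidths.** Let $b>b'$, and put $T_0(v)=v^{-1/2}\mathbf 1[v>0]$. The function $T_0*k-T_0$ is unbounded near zero, so it is not constant. Hence there is a smooth $\psi$ with compact support such that

$$\int\psi=0,\qquad\int(T_0*k-T_0)\psi\ne0 .$$

Take an interior point $z$ of $I$ near which $g_0$ is bounded away from zero. Set

$$g(y)=g_0(y)+\varepsilon b^{s-1}\psi((z-y)/b),$$

and define $f$ from $g$ as in Section 5. Given $\delta$, we eventually have $f\in\mathscr F_\delta$ if $\varepsilon>0$ is small. Passing from $f_0$ to $f$ changes the bias at $z$ by

$$\varepsilon b^{s-1/2}\Big(H\int(T_0*k-T_0)\psi+o(1)\Big).$$

This is of larger order than $\rho_n$, since $a<\overline a$. By (2.2) and (2.4), the variance of $\hat p_b(z)$ is $O(\log n/n)$ under both densities. Under the one with the larger absolute bias, $|\hat p_b(z)-p(z)|/\rho_n$ thus tends to infinity in probability.

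We can take $a$ arbitrarily close to $\overline a$ and $\sigma_*$ arbitrarily close to $\sigma$. Since (6.1) covers $b=b_0$, we arrive at the following result.

**Theorem 5.** *Let (F) and (K) hold. Then $\hat p_{b_0}$ attains the constant $\sqrt2/(2s-1)$ at $f_0$, and*

$$\frac{\sqrt n}{\log n}\,\|\hat p_{b_0}-p_0\|\to\frac{\sqrt2\,\sigma}{2s-1}\qquad\text{in }P_{f_0}\text{-probability}.$$

*For every nonrandom sequence $b\to0$, every $c<\sqrt2/(2s-1)$ and every $\delta>0$,*

$$\sup_{f\in\mathscr F_\delta}P_f\big(\|\hat p_b-p\|>c\,\sigma\rho_n\big)\to1 .$$

Theorems 2 and 4 show that $\tilde p$ is efficient in the supremum norm. In particular, for every bounded, continuous and nondecreasing loss function $\ell$,

$$\lim_{\delta\to0}\,\liminf_{n\to\infty}\,\inf_{\hat p}\sup_{f\in\mathscr F_\delta}E_f\,\ell\Big(\frac{\sqrt n}{\log n}\|\hat p-p\|\Big)=\ell(c_s\sigma),$$

and the same holds with $\limsup$. By Theorem 5, the best local U-statistic misses the efficient constant by the factor $4\sqrt2/(\sqrt2+\sqrt{2s+1})$ for $s\le3$, and by the factor $(2s+1)/(2s-1)$ for $s\ge4$.
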